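\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem*{theorem*}{Main Theorem}
\newtheorem*{proposition*}{Proposition}
\newtheorem*{q*}{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Lie}{\mathrm{Lie}}
\newcommand{\sph}{\mathbf{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\title[Metrics without stable contractible geodesics]{High-dimensional manifolds with hyperbolic fundamental group admit metrics without stable contractible closed geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stable closed geodesic; conjugate point; hyperbolic group; Dehn's algorithm; non-simply-connected manifold.}

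\begin{document}

\begin{abstract}
Let $\M$ be a closed manifold of dimension $n\geq5$, orientable if $n=5$. We show that $\pi_1(\M)$ is word-hyperbolic if and only if $\M$ has a Riemannian metric which has no stable contractible closed geodesic and is negatively curved along every geodesic without conjugate points. We also prove a converse to the Bonnet--Myers argument: $\pi_1(\M)$ is finite if and only if $\M$ has a metric in which every geodesic has conjugate points.
\end{abstract}
\maketitle

\section{Main Result}\label{sec: main}

This paper asks which geodesics the fundamental group forces to be stable. A closed geodesic, always non-constant but possibly iterated, is \emph{stable} if its Morse index is zero.

\begin{theorem*}
Let $\M$ be a closed connected smooth manifold of dimension $n\geq5$, orientable if $n=5$.
\begin{enumerate}
\item The group $\pi_1(\M)$ is word-hyperbolic if and only if $\M$ admits a smooth Riemannian metric such that
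\begin{enumerate}
\item[(a)] no contractible closed geodesic is stable; and
\item[(b)] all sectional curvatures are negative at every point of every geodesic $\R\to\M$ without conjugate points.
\end{enumerate}
\item The group $\pi_1(\M)$ is finite if and only if $\M$ admits a smooth Riemannian metric in which every geodesic $\R\to\M$ has a pair of conjugate points. This metric can be chosen to satisfy {\rm(a)}.
\end{enumerate}
\end{theorem*}

Nothing is assumed about the higher homotopy groups or the smooth structure. Both parts come from one construction, Theorem~\ref{thm: shortcut}, which is valid for every fundamental group. It confines the stable geodesics to a hyperbolic handlebody, and then destabilises those which admit a short-cut in the universal cover. In effect, it makes curve shortening carry out Dehn's algorithm.

\section{Background and preliminaries}

\subsection{Closed geodesics meet the word problem}
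By \'E.~Cartan's theorem, every non-trivial free homotopy class of a closed Riemannian manifold contains a stable closed geodesic. Li~\cite{li} combined this with a computation of Da Costa--Mostajeran--Ortega~\cite{cmo} to show that the Gaussian kernel is never positive definite when $\pi_1(\M)$ is non-trivial. The point is that a shortest non-contractible loop has no short-cuts, so it is an isometrically embedded circle; see also Sormani~\cite{sor}. Ho~\cite{ho} constructed metrics on $\sph^2$ with no such circle.

To explain the limits of his argument, Li refers to Synge's theorem and offers the heuristic that a null-homotopic loop meets no obstacle to shrinking. The neck of a dumbbell shows that this depends on the metric. One is led to ask: \emph{which manifolds carry a metric for which the heuristic is true}, that is, for which (a) holds?

Some do not. Gromov observed that if $\pi_1(\M)$ has unsolvable word problem, then every metric has infinitely many stable contractible closed geodesics. Nabutovsky~\cite{nab} found groups which force exponentially many contractible closed geodesics; see also~\cite{wei}. The positive results known to us rest on curvature hypotheses. Property (a) holds in non-positive curvature, which requires $\M$ to be aspherical. It also holds in positive Ricci curvature on surfaces and in positive sectional curvature in even dimensions, by Synge's argument~\cite{dc}. The Main Theorem gives (a) for every manifold in the stated dimensions whose group is hyperbolic.

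Likewise, the Bonnet--Myers argument deduces from positive Ricci curvature that all geodesics have conjugate points, and from this that $\pi_1(\M)$ is finite. Part (2) says that the second deduction loses no topological information. It cannot be proved by constructing metrics of positive Ricci curvature. These do not exist on certain exotic spheres (Hitchin~\cite{hit}), nor when $\pi_1(\M)$ is a non-abelian finite simple group of large order compared with $n$ (Kapovitch--Wilking~\cite{kw}).

\subsection{Stable geodesics}
We shall work on incomplete manifolds, and treat open and closed geodesics together.

\begin{definition}
A stable geodesic of a Riemannian manifold $X$ is either a geodesic defined on its maximal interval and having no pair of conjugate points, or a closed geodesic of index zero.
\end{definition}

In either case the second variation of length, equivalently of energy, is non-negative for all compactly supported variations. If $U\subset X$ is open, each maximal piece in $U$ of a stable geodesic of $X$ is a stable geodesic of $U$.

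\begin{lemma}\label{lem: limit}
Let $g_i\to g$ in $C^\infty_{\rm loc}(U)$. If $(U,g_i)$ has a stable geodesic $c_i$ through $x_i$, and $x_i\to x\in U$, then $(U,g)$ has a stable geodesic through $x$. It is a subsequential limit of the $c_i$.
\end{lemma}

\begin{proof}
Pass to a subsequence so that the unit tangent vectors at $x_i$ converge, and let $c$ be the limiting geodesic. Suppose $c$ has conjugate points. Then on some compact interval $I$ the index form of $c$ takes a negative value, and so does that of $c_i$ for large $i$. Hence $c_i$ is closed, with period at most $|I|$. The periods are bounded below, so a subsequence converges as closed geodesics to $c$. Having index zero is a closed condition.
\end{proof}

\subsection{Further comments}
We use three standard results.
\begin{itemize}
\item[(T1)] (Handle trading; Wall~\cite{wall}.) Let $X$ be a compact connected manifold of dimension at least $5$, with $\partial X$ connected and $\pi_1(\partial X)\to\pi_1(X)$ onto. Then $X$ has a Morse function which is minimal and regular on $\partial X$ and has no critical point of index $0$ or $1$.
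\item[(T2)] (Local-to-global principle; \cite[Ch.~3]{cdp}.) In a Gromov hyperbolic geodesic space, the following holds for all large $\ell$. A unit-speed path whose subarcs of length $\ell$ all have endpoints at distance at least $\ell-1$ is a quasi-geodesic.
\item[(T3)] (Gromov; \cite[III.H.2]{bh}.) A geodesic space is Gromov hyperbolic if, for some $R$, every loop of length $L$ can be filled by $O(L+1)$ loops of length at most $R$.
\end{itemize}

Several devices below are borrowed. The caps in \S\ref{sec: caps} are written in the normal form used for Zoll surfaces~\cite{besse}. Lemma~\ref{lem: towers} adapts Krieger's marker lemma~\cite{kri}. Lemma~\ref{lem: wall} uses an exponential weight as in Witten~\cite{wit}, the instability of self-shrinkers under translations~\cite{cm}, and the summation of second variations of Lawson--Simons~\cite{ls}. Lemma~\ref{lem: scaling} is a form of Nehari's scaling argument for superlinear equations.

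\section{Instability of geodesics that admit short-cuts}

Let $\M$ be as in the Main Theorem. In this section $G=\pi_1(\M)$ is arbitrary.

Embed in $\M$ a wedge of at least two circles generating $G$. By the Appendix, there is a Schottky group $\Gamma$ of the same rank, acting on $\mathbb H^3$, such that distinct geodesics with endpoints in its limit set are disjoint. Extend the action to $\mathbb H^{n-2}$. If one of the circles reverses orientation, so that $n\geq6$, compose the corresponding generator with the reflection in a fixed hyperplane containing $\mathbb H^3$. The quotient is the interior of a $1$-handlebody; write $g_B$ for its hyperbolic metric.

Smoothing the distance to the convex core gives a function $f$ such that $B=\{f\leq0\}$ is a compact convex neighbourhood of the core, and $f$ is strictly convex without critical points on some collar $\{|f|\leq f_0\}$. We identify a neighbourhood of the wedge in $\M$ with
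\[
\mathcal W=\{f\leq f_0\}\times\{y\in\R^2:|y|\leq3\rho_0\},
\]
where $\rho_0$ is fixed below, and we identify $B$ with $B\times\{0\}$.

A \emph{leaf} is a complete $g_B$-geodesic contained in $B$. Leaves meet neither each other nor themselves transversally. Their union $\LL$ is compact. The set $\Lambda$ of their unit tangent vectors is a hyperbolic set for the geodesic flow, with totally disconnected local cross-sections, and $\Lambda/\{\pm1\}\to\LL$ is a homeomorphism.

Let $\widetilde B\to B$ be the covering with group $G$, and fix $\ell\geq2$. For $v\in\Lambda$ let $c_v$ be the geodesic with initial vector $v$, and $\tilde c_v$ a lift. The \emph{defect} of $v$ is
\[
\ell-d_{\widetilde B}\big(\tilde c_v(0),\tilde c_v(\ell)\big).
\]
A leaf is \emph{wasteful} if one of its tangent vectors has defect at least $1$. It is \emph{short} if it is closed of length at most $\ell$. There are finitely many short leaves. A \emph{torsion leaf} is a short wasteful leaf whose class has finite order in $G$, order one included.

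\begin{theorem}\label{thm: shortcut}
For every $\ell\geq2$ there is a smooth metric on $\M$, with $(B,g_B)$ totally geodesic, that has the following property. Let $c$ be a geodesic $\R\to\M$ without conjugate points, or a stable contractible closed geodesic. Then $c$ runs along a leaf, and all sectional curvatures are negative along $c$. This leaf either is not wasteful, or is short and has infinite order in $G$.
\end{theorem}

The proof occupies the rest of the section. We attach hemispheres to $B$, across which a wasteful arc can slide to its short-cut. We make everything else expensive by a conformal factor. The resulting metric is singular along $B$, and we smooth it without creating stable geodesics.

\subsection{Caps}\label{sec: caps}
Put $\kappa=\pi/(\ell-\frac18)$. Let $N\geq4$ be an even common multiple of the orders of the torsion leaves. Write points of $\mathcal W$ as $(b,y)$, with $y=\rho e^{i\omega}$, and set
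\begin{equation}\label{g0}
g_0=(1-k)\,g_B+\dd\rho^2+\rho^2(\dd\omega-\alpha)^2,\qquad k=\zeta(b)\kappa^2\rho^2+\rho^N.
\end{equation}
Here $\zeta$ is a function with values in $[0,1]$ and $\alpha$ is a $1$-form, both on the base. Outside thin tubes around the torsion leaves, to be chosen in \S\ref{sec: towers}, we take $\zeta=1$ and $\alpha=0$. Near a torsion leaf of order $m$ we take $\zeta=0$, and $\alpha$ closed with period $2\pi/m$. The metric $g_0$ is smooth.

A \emph{leg} is an embedded closed curve in $B\times\sph^1$ of one of two kinds.
\begin{itemize}
\item An \emph{ordinary leg} is $r\times\{\omega_0\}$. Here $r\subset{\rm int}\,B$ is an embedded loop, null-homotopic in $\M$, of length $L\leq2\ell-\frac12$, near which $\zeta=1$ and $\alpha=0$.
\item A \emph{torsion leg} is an integral curve of $\dd\omega=\alpha$ over a torsion leaf. It covers the leaf $m$ times, and we let $L$ be $m$ times the length of the leaf.
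\end{itemize}
Near a leg we use coordinates $(\theta,z)$, with $z=(x,\varpi)\in\R^{n-3}\times\R$. Here $\theta\in\R/L\mathbb Z$ and $x$ are Fermi coordinates along the projection of the leg, $\dd\varpi=\dd\omega-\alpha$, and the leg is $\{z=0\}$. The normal bundle of the projection is orientable, hence trivial. We fix two framings of it that differ by a full rotation.

On the annulus $\{z=0\}$ put $\sin\lambda=\sqrt k$. The induced metric is
\begin{equation}\label{cap}
(1-k)\,\dd\theta^2+\dd\rho^2=\cos^2\lambda\,\dd\theta^2+W(\lambda)^2\dd\lambda^2,\qquad W=\frac{\sqrt{1-k}}{\partial_\rho\sqrt k}.
\end{equation}
Since $\sqrt k$ is convex and increasing in $\rho$, we have $W'<0$. Moreover $W(0+)$ equals $1/\kappa$ for an ordinary leg and $\infty$ for a torsion leg. So we can fix $\rho_0>0$, the same for all legs, such that
\begin{equation}\label{rho0}
W>L/2\pi\quad\text{and}\quad k+\rho\,\partial_\rho k<1\qquad\text{for }\rho\leq3\rho_0.
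\end{equation}
Extend $W$ to a smooth non-increasing function on $]0,\frac\pi2]$, equal to $L/2\pi$ near $\frac\pi2$. Then \eqref{cap} is a smooth metric on an open disc $\Sigma$, the \emph{cap} of the leg. We extend $\rho$ to $\Sigma$ as the distance from the equator $\{\lambda=0\}$.

\begin{lemma}\label{lem: cap}
The cap $\Sigma$ has no stable geodesic.
\end{lemma}

\begin{proof}
By Clairaut's relation, each geodesic rises from the equator to a highest latitude $\lambda_0\in\,]0,\frac\pi2]$ and returns symmetrically. For $\lambda_0<\frac\pi2$, the advance of $\theta$ from the top to the equator is
\[
\Theta(\lambda_0)=\int_0^{\lambda_0}\frac{W(\lambda)\cos\lambda_0\,\dd\lambda}{\cos\lambda\sqrt{\cos^2\lambda-\cos^2\lambda_0}}
=\int_0^{\pi/2}W\big(\arctan(\tan\lambda_0\cos s)\big)\,\dd s.
\]
The second formula gives $\Theta'<0$. Writing $W=L/2\pi+(W-L/2\pi)$ in the first, we see that $\Theta$ extends smoothly to $\frac\pi2$, with
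\[
\Theta'(\tfrac\pi2)=-\int_0^{\pi/2}\frac{W-L/2\pi}{\cos^2\lambda}\,\dd\lambda<0.
\]
Consider the geodesics perpendicular to a fixed meridian, parametrised by $\lambda_0$. The normal component of the Jacobi field $\partial/\partial\lambda_0$ is positive at the top. At both endpoints it has the sign of $\Theta'$. It therefore vanishes at two points of $\Sigma$.
\end{proof}

Extend $g_0$ from $\{\rho\leq3\rho_0\}$ to $\Sigma\times\{|z|\text{ small}\}$, so that $\Sigma\times\{0\}$ has the cap metric and is orthogonal to the $z$-directions. Extend $\rho^2$ from the same region to a smooth positive function $\tau$ on $\Sigma$. The next lemma says that a thin neighbourhood of the cap remains unstable, however steep its walls are.

\begin{lemma}\label{lem: thin}
For each leg and framing there is $\delta\in\,]0,\rho_0[$ with the following property. Let $Q(z)\geq0$ be smooth, with $z\cdot\partial_zQ\geq0$. Let $c$ be a maximal piece in $\{\rho>\delta\}$ of a geodesic of $(1+\tau Q)g_0$. Assume that $|z|\leq\delta$ and $\tau Q\leq\delta$ along $c$, and that $c$ meets $\{\rho\geq\rho_0\}$. Then $c$ is not stable.
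\end{lemma}

\begin{proof}
Otherwise take stable counterexamples $c_i=(\xi_i,z_i)$ with $\delta_i\to0$. We give them unit speed and arrange $\rho(c_i(0))\geq\rho_0$. A subsequence of $\xi_i$ converges locally uniformly to a curve $\xi$, which we consider on the largest interval about $0$ on which it stays in $\Sigma$. We work on compact subintervals, in global coordinates on $\Sigma$, with the Lagrangian $E_i=\frac12(1+\tau Q_i)g_0(\dot c,\dot c)$.

Take the first variation along $\varphi(t)\,z\cdot\partial_z$, with $\varphi\geq0$ compactly supported. The term containing $z\cdot\partial_zQ_i$ is non-negative. The mixed coefficients of $g_0$ are $O(|z|)$, so $\frac12\Lie_{z\cdot\partial_z}g_0$ equals the $zz$-block of $g_0$ up to $O(|z|)$. It follows that $\int\varphi|\dot z_i|^2=O(\delta_i)$.

The momenta $\partial E_i/\partial\dot\xi$ have bounded time derivatives, because $\partial_\xi(\tau Q_i)=\tau Q_i\,\partial_\xi\log\tau=O(\delta_i)$. Hence a subsequence of $\xi_i$ converges to $\xi$ in $C^1$. Now $E_i$ and its first and second derivatives in $(\xi,\dot\xi)$, evaluated along $c_i$, converge in $L^1$ to those of the Lagrangian of $\Sigma$ along $\xi$. So $\xi$ is a maximal unit-speed geodesic of $\Sigma$.

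It is not periodic. Thus, if the $c_i$ are closed, any given compact subinterval is eventually shorter than their periods. Variations of the $\xi$-component now show that $\xi$ is stable, contradicting Lemma~\ref{lem: cap}.
\end{proof}

The conclusion persists when $\delta$ is decreased.

\subsection{Selecting the short-cuts}\label{sec: towers}
Let $v\in\Lambda$ have defect at least $\frac34$, and suppose its leaf is not short. The arc $c_v[0,\ell]$ is embedded. Close it up by its short-cut, then smooth and perturb the added part. Since $\dim B\geq3$, we obtain an embedded loop $r_v\subset{\rm int}\,B$ which contains the arc, avoids the short leaves, is null-homotopic in $\M$, and has length at most $2\ell-\frac12$.

Choose $\delta_v$ as in Lemma~\ref{lem: thin} for an ordinary leg over $r_v$, valid for both framings. It does not depend on $\omega_0$. Decrease it so that the closed $\delta_v$-tube around $r_v$ is embedded in ${\rm int}\,B$ and avoids the short leaves. Let $U_v$ be the open tube of radius $\delta_v/4$.

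\begin{lemma}\label{lem: towers}
There are finitely many such vectors $v_j$, and pairwise disjoint compact sets $X_j\subset U_{v_j}$, each a union of embedded leaf segments of length $\ell$, with the following property. The union $\LL'$ of the leaves missing all the $X_j$ is compact. Every wasteful leaf in $\LL'$ is short and is isolated in $\LL'$.
\end{lemma}

\begin{proof}
For each oriented short wasteful leaf, pick a tangent vector $v_0$ of defect at least $1$. Take a small cross-section $C\ni v_0$ of $\Lambda$ on which the defect exceeds $\frac34$. The return map is hyperbolic at $v_0$. So there is a smaller neighbourhood $C'$ of $v_0$ such that each orbit through $C'\setminus\{v_0\}$ also meets $C\setminus C'$. Near a short leaf that is not wasteful, all defects are less than $1$.

Let $F$ be the set of vectors of defect at least $\frac34$, minus a sufficiently small open neighbourhood of the vectors tangent to short leaves. Then $F$ is compact. By the preceding paragraph, a leaf which is not short has a tangent vector in $F$ if it is wasteful, or if it passes sufficiently close to a short wasteful leaf.

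For $v\in F$ choose a compact open neighbourhood $C_v$ of $v$ in a cross-section, such that $c_w[0,\ell]$ is embedded in $U_v$ for all $w\in C_v$. Finitely many of these, $C_{v_1},\ldots,C_{v_J}$, meet every orbit through $F$.

We define compact open subsets $C_j\subset C_{v_j}$ inductively, and put $X_j=\bigcup_{w\in C_j}c_w[0,\ell]$. Since leaves are disjoint, a leaf meets $X_j$ exactly when it has a tangent vector in $C_j$. This is an open condition. Thus the vectors $w\in C_{v_j}$ whose leaves miss $X_1\cup\dots\cup X_{j-1}$ form a compact set. Let $C_j$ be a compact open neighbourhood of this set, so small that $X_j$ still misses $X_1\cup\dots\cup X_{j-1}$. Then every leaf with a tangent vector in $F$ meets some $X_j$, and the lemma follows.
\end{proof}

Let $\LL''$ be $\LL'$ with the torsion leaves removed; it is compact. We now choose the tubes in \eqref{g0}. Their closures are to be disjoint from each other, from $\LL''$, from $\partial B$, and from the $\delta_{v_j}$-tubes.

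Pick angles $\omega_j$ that are distinct modulo $\pi$. We use the ordinary legs $r_{v_j}\times\{\omega_j\}$ and $r_{v_j}\times\{\omega_j+\pi\}$. Over each torsion leaf we use one torsion leg and its rotations by multiples of $2\pi/N$. For each leg, with its constant $\delta$, put
\[
\nu=16|x|^2/\delta^2+\varpi^2/\e_0^2.
\]
Take the constants $\delta$ of the torsion legs, and then $\e_0$, so small that the sets $\{\nu\leq4\}$ are disjoint embedded tubes in $B\times\sph^1$, on which $|z|<\delta$.

At height $\rho=3\rho_0$ the legs are loops in $\partial\mathcal W$ that are null-homotopic in $\M$. As $n\geq5$, by general position they bound disjoint embedded discs in $\M\setminus{\rm int}\,\mathcal W$. The map $\pi_1SO(n-3)\to\pi_1SO(n-2)=\mathbb Z/2$ is onto, so for each disc one of our two framings extends over it. We may therefore regard the sets $\Sigma\times\{\nu<4\}$ as disjoint subsets of $\M$, which we call \emph{handles}.

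Let $q$ be a smooth non-decreasing function of $\nu$, with
\[
q=0\ \text{ for }\nu\leq1,\qquad q=e^{-1/(\nu-1)}\ \text{ for }1<\nu\leq2,\qquad q=1\ \text{ for }\nu\geq3.
\]
Extend it by $1$ to a function $q(b,\omega)$. Let $\beta=e^{-1/f}$ where $f>0$, and $\beta=0$ on $B$. We take $f_0$ so small that $\beta$ is convex and $|\nabla f|^2\geq2f^2$ on the collar. Define
\[
\Phi_0=\beta+\rho^2q\ \text{ on }\mathcal W,\qquad\Phi_0=\tau q\ \text{ on the handles}.
\]
This function is smooth off $B$. Its zero set is the compact set $K=B\cup\bigcup\big(\Sigma\times\{\nu\leq1\}\big)$.

\subsection{Confinement}

\begin{lemma}\label{lem: wall}
From some neighbourhood of $K$, one can extend $g_0$ to a metric on $\M$, and $\Phi_0$ to a function $\Phi$ that is smooth and positive off $K$, so that $(\M\setminus K,\Phi g_0)$ has no stable geodesic.
\end{lemma}

\begin{proof}
We first find an expanding vector field near $K$. Set
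\[
Z=\chi_0(f)\nabla f+\chi_1(\rho)\,\rho\partial_\rho+\chi_2(\rho)\chi_3(\nu)\,z\cdot\partial_z,
\]
where the gradient refers to $g_B$ and the cut-off functions are as follows.
\begin{itemize}
\item $\chi_0$ is non-decreasing, equals $1$ for $f\geq0$, and is supported in a collar where $q=\zeta=1$ and $\alpha=0$.
\item $\chi_1=1$ for $\rho\leq2\rho_0$, and $\chi_1=0$ for $\rho\geq3\rho_0$.
\item $\chi_2=0$ for $\rho\leq\rho_0$, $\chi_2>0$ for $\rho>\rho_0$, and $\chi_2=1$ for $\rho\geq2\rho_0$.
\item $\chi_3=1$ for $\nu\leq2$, and $\chi_3=0$ for $\nu\geq3$.
\end{itemize}
We claim that for some $\e_1>0$,
\begin{equation}\label{expand}
\Lie_Z(\Phi_0g_0)\geq\tfrac12\Phi_0g_0\qquad\text{on }\{0<\Phi_0\leq2\e_1\}.
\end{equation}
For $\rho\leq\rho_0$ we have $Z\Phi_0\geq2\Phi_0$. Also $\Lie_Zg_0\geq-g_0$ there, by \eqref{rho0} and the convexity of $f$. For $\rho$ slightly larger, the last term of $Z$ is $C^1$-small and contributes non-negatively to $Z\Phi_0$. In the remaining part of the handles, $\chi_2$ is bounded below and $z\cdot\partial_z\log q\to\infty$ as $\nu\downarrow1$. This proves \eqref{expand}.

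The region $\mathcal H=\{f\leq f_0/2,\ \rho\leq2\rho_0\}\cup\{\nu\leq2\}$ is a handlebody with handles of index at most $2$. The field $Z$ points out of it, and $Z\Phi_0>0$ on $\mathcal H\setminus K$. Hence $\{\Phi_0\leq\e_1\}$ is isotopic to $\mathcal H$ with its corners rounded. By general position, $\partial\mathcal H$ and $\M\setminus\mathcal H$ are connected, with fundamental groups $\pi_1(\mathcal H)$ and $G$ respectively. Since $\pi_1(\mathcal H)\to G$ is onto, (T1) applies.

We obtain a smooth function $\psi\geq0$ which vanishes exactly on $\{\Phi_0\leq\e_1\}$. We may take it to be a function of $\Phi_0$ with positive derivative on $\{\e_1<\Phi_0\leq2\e_1\}$. Its remaining critical points are non-degenerate, of index at least $2$.

Outside $\{\Phi_0\leq2\e_1\}$, redefine and extend $g_0$, $\Phi_0>0$ and $Z$ so that $Z\psi>0$ off the critical points. In a Morse chart at each critical point we require that $\Phi_0g_0$ is Euclidean, $Z=\nabla\psi$, and ${\rm Hess}\,\psi={\rm diag}(-1,-1,\pm1,\ldots,\pm1)$. Let $O$ be a union of small balls about the critical points, compactly contained in these charts. Put
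\[
\Phi=e^{2A\psi}\Phi_0,\qquad\hat g=\Phi g_0.
\]
For large $A$ we have $\frac12\Lie_Z\hat g\geq\frac14\hat g$ outside $O$, and $\frac12\Lie_Z\hat g\geq-\hat g$ in $O$. So a unit-speed geodesic arc $c$ of length $L$, which spends length $L'$ in $O$, satisfies
\begin{equation}\label{first}
\big[\hat g(Z,\dot c)\big]_{\rm start}^{\rm end}\geq\tfrac14L-\tfrac54L'.
\end{equation}

Next we work in a Morse chart. Write $u=A\psi$, and let $s$ be Euclidean arclength and $v=\dd c/\dd s$. Let $\chi$ be a fixed cut-off function supported in the chart and equal to $1$ on its ball in $O$. For $i=1,2$, the second variation of $\int e^u\dd s$ under the displacement $\chi e_i$ is
\[
\int e^u\big[\chi^2(u_{ii}+u_i^2)+2\chi\chi'u_iv_i+\chi'^2(1-v_i^2)\big]\dd s.
\]
The first variation along $\chi^2u_ie_i$ vanishes and equals $\int e^u[\chi^2u_i^2+2\chi\chi'u_iv_i+\chi^2u_{ii}v_i^2]\,\dd s$. Subtracting, we find that the second variation is
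\[
\int e^u(1-v_i^2)(\chi'^2-A\chi^2)\,\dd s.
\]
Now $1\leq2-v_1^2-v_2^2\leq2$. Summing over $i$ and over the charts, an arc of a stable geodesic therefore satisfies
\begin{equation}\label{second}
AL'\leq CL+C_A,
\end{equation}
with $C$ independent of $A$. The term $C_A$ is the cost of cutting off the variation over unit length at endpoints lying in the charts. It is absent if there are no such endpoints.

Fix $A>10C$. The left side of \eqref{first} is bounded, so \eqref{first} and \eqref{second} exclude stable geodesics of infinite length. They exclude closed ones, for which there are no boundary terms. Finally, a maximal geodesic of finite length tends to $K$ at both ends, where $|Z|_{\hat g}\to0$. The boundary terms again disappear, and we reach the same contradiction.
\end{proof}

Put $g_T=(1+T\Phi)g_0$, a smooth metric on $\M\setminus B$. As $T\to\infty$ we have $g_T/T\to\Phi g_0$ off $K$. By Lemmas~\ref{lem: limit} and~\ref{lem: wall}, the stable geodesics of $(\M\setminus B,g_T)$ lie in any given neighbourhood of $K$ once $T$ is large.

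\begin{lemma}\label{lem: low}
For large $T$, the stable geodesics of $(\M\setminus B,g_T)$ lie in $\{\rho<\rho_0\}$.
\end{lemma}

\begin{proof}
Let $c$ be such a geodesic, and fix a handle with its constant $\delta$. In the part of that handle where $\rho\geq\delta/2$, we know that $\nu\leq1+o(1)$ along $c$, uniformly as $T\to\infty$. We claim that $T\Phi\leq\delta$ along $c$ where $\rho\geq\delta$. Lemma~\ref{lem: thin}, with $Q=Tq$, then finishes the proof.

Suppose the claim fails at $c(0)$. Parametrise $c$ by $g_0$-arclength, with $\nu'(0)\geq0$. For $u=\frac12\log(1+T\Phi)$ we have
\[
\nabla u=\mu\nabla\nu+O(1),\qquad\mu=\frac{T\Phi}{2(1+T\Phi)(\nu-1)^2},
\]
with gradients taken in $g_0$. The geodesic equation $\nabla_{c'}c'=(\nabla u)^\perp$ gives
\[
\nu''=\mu\big(|\nabla\nu|^2-\nu'^2\big)+O(1).
\]
On a time interval $[0,s_0]$ independent of $T$ we have $\rho\geq\delta/2$. On it, as long as $\nu\geq\nu(0)$, the quantity $T\Phi$ is bounded below, so $\mu\to\infty$ uniformly. Also $|\nabla\nu|\geq2c_0>0$ there. Hence $\nu'$ reaches $c_0$ in time $o(1)$ and does not fall below it. This contradicts $\nu(s_0)\leq1+o(1)$.
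\end{proof}

\subsection{No stable geodesics off $B$}

\begin{lemma}\label{lem: scaling}
Let $P(b,\omega,s)\geq0$ be smooth for $0\leq s\leq\rho_0^2$, concave in $s$, and independent of $(b,\omega)$ where $f\geq0$. Let $g$ be a metric on $\M\setminus B$, and let $c$ be a maximal or closed geodesic contained in $\{f<f_0/2,\ \rho<\rho_0\}$. If
\[
g=\big(1+T\beta+P(b,\omega,\rho^2)\big)g_0\qquad\text{near }c,
\]
then $c$ is not stable.
\end{lemma}

\begin{proof}
Let $h_\sigma(b,y)=(b,\sqrt\sigma\,y)$. For a unit vector $v$, write $|\dd h_\sigma v|_g=\sqrt{F_1F_2}$. Here $F_1(\sigma)$ is the conformal factor at the image point and $F_2(\sigma)=|\dd h_\sigma v|_{g_0}^2$. Both are concave in $\sigma$, and
\[
\frac{(\sqrt{F_1F_2})''}{\sqrt{F_1F_2}}=\frac12\Big(\frac{F_1''}{F_1}+\frac{F_2''}{F_2}\Big)-\frac14\Big(\frac{F_1'}{F_1}-\frac{F_2'}{F_2}\Big)^2.
\]
At $\sigma=1$ this is strictly negative when $\rho>0$. Indeed, if $v$ has non-zero projection to the base, then $F_2''<0$ thanks to the term $\rho^N$ in $k$. Otherwise $F_2'/F_2=1>F_1'/F_1$, since $F_1$ is concave and $F_1(0)>0$.

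Moreover $\Lie_{\nabla\beta}\,g\geq0$, strictly where $f>0$, the gradient being that of $g_B$. Thus
\[
\mathfrak m(v)=-\partial_\sigma^2\big|_{\sigma=1}|\dd h_\sigma v|_g+\tfrac12\Lie_{\nabla\beta}\,g(v,v)
\]
is bounded, continuous and positive on unit vectors off $B$.

Suppose $c$ is stable and has unit speed. For a Lipschitz function $\varphi$ of compact support, the second variation of length of $h_{1+s\varphi(t)}(c(t))$ is non-negative. The first variation along $\varphi\nabla\beta$ is zero. If $c$ is closed, $\varphi=1$ gives $\int\mathfrak m(\dot c)\leq0$, which is absurd.

Otherwise let $d(t)$ be the value of $\rho+\max(f,0)$ at $c(t)$. Choose $\varphi$ supported in $[t_1,t_2]$ and equal to $1$ except on linear ramps of lengths $d(t_1)$ and $d(t_2)$. On the ramps $\rho|\varphi'|$ and $|\nabla\beta||\varphi'|$ are bounded, hence so are both integrands. We obtain
\[
\int_{t_1}^{t_2}\mathfrak m(\dot c)\,\dd t\leq C\big(d(t_1)+d(t_2)\big).
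\]
(If the ramps do not fit into the interval, this is trivial.) In particular $\mathfrak m(\dot c)$ is integrable, so $\liminf d=0$ at an infinite end of $c$. At a finite end $d\to0$ by maximality. Hence $\int\mathfrak m(\dot c)=0$, again absurd.
\end{proof}

By Lemmas~\ref{lem: low} and~\ref{lem: scaling}, the latter with $P=Tqs$, we can fix $T$ such that $(\M\setminus B,g_T)$ has no stable geodesic.

We now improve the metric along $B$. Around each torsion leaf take thin tubes $V\Subset V'$, on which $\zeta=0$ and $\alpha$ is closed. For a large constant $a>\kappa^2$, there is a smooth function $q^*(b,\omega)\geq Tq$ such that:
\begin{itemize}
\item $q^*=a\sin^2(\omega-\omega_j)$ near $X_j$;
\item $q^*=a(1-\cos N\varpi)$ over $V$;
\item $q^*=a$ near $\LL''$ and near $\partial V'$;
\item $q^*=Tq=T$ on a neighbourhood of $\{f\geq0\}$;
\item $\rho^2q^*$ is a quadratic form in $y$ outside the tubes $V'$.
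\end{itemize}
Indeed, $q$ vanishes near the zeros of the first two expressions, so each expression dominates $Tq$ when $a$ is large. They are prescribed near disjoint compact sets, and a partition of unity on the base combines them.

Let $\Psi$ be smooth, concave and non-decreasing, with $\Psi(s)=s$ for $s\leq1$ and $\Psi$ constant for $s\geq2$. Put
\[
g^*=g_T+\chi_1(\rho)\,(q^*-Tq)\,\eta\,\Psi(\rho^2/\eta)\,g_0.
\]
As $\eta\to0$ this converges to $g_T$ in $C^\infty_{\rm loc}(\M\setminus B)$. By Lemma~\ref{lem: limit}, for small $\eta$ the stable geodesics of $(\M\setminus B,g^*)$ lie close to $B$. Lemma~\ref{lem: scaling} applies there, because $q^*\geq Tq$. We thus fix $\eta$ such that
\begin{equation*}
(\M\setminus B,g^*)\text{ has no stable geodesic.}\tag{$\clubsuit$}
\end{equation*}

Near $B$ we have $g^*=(1+T\beta+\rho^2q^*)g_0$. So $g^*$ is $C^{1,1}$ on $\M$, it is smooth away from the sets $V'\times\{0\}$, and $B$ is totally geodesic.

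Near $\LL''$ it is the warped product $(1+a\rho^2)\big((1-k)g_B+|\dd y|^2\big)$. At $y=0$ its curvature operator is diagonal, with eigenvalues $-1$, $\kappa^2-a$ and $-2a$. \emph{Hence the sectional curvature is negative on $\LL''$.}

Along a leaf segment in $X_j$, the Jacobi equation in the direction $e^{i\omega_j}$ is $J''+\kappa^2J=0$. Since $\pi/\kappa<\ell$, \emph{each of these embedded segments contains conjugate points in its interior.}

If there are no torsion leaves, $g^*$ already proves Theorem~\ref{thm: shortcut}.

\subsection{Torsion leaves}
Over a tube $V$ use the rotating coordinate $y=\rho e^{i\varpi}$, which is defined up to rotation by $2\pi/m$. Put $\sigma=\rho^N$. Near $B$,
\begin{equation}\label{model}
g^*=w\,g_B+w_1|\dd y|^2,\qquad w=1-\sigma+h(\sigma)(1-\cos N\varpi),
\end{equation}
with $h=h_0:=a\sigma^{2/N}(1-\sigma)$ and $w_1=1+a\rho^2(1-\cos N\varpi)$. We replace $w$ near $y=0$ by a harmonic polynomial.

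\begin{lemma}\label{lem: torsion}
There is $\rho_1>0$ such that, for every small $\e>0$, some smooth metric $g^\sharp$ of the form \eqref{model} has the following properties.
\begin{enumerate}
\item It equals $g^*$ for $\rho\geq\e$, and tends to $g^*$ in $C^1$ as $\e\to0$.
\item Near $y=0$ we have $w=1-{\rm Re}\,y^N$ and $w_1=1$.
\item Every complete or closed stable geodesic that stays in $V\times\{\rho\leq\rho_1\}$ has $y\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\rho_1$ so small that $h_0$ is concave with $h_0'\geq1$ for $\rho\leq\rho_1$. Let $\chi_\e(\rho)=\chi(\rho/\e)$ vanish near $0$ and equal $1$ for $\rho\geq\e$. Put $w_1=1+\chi_\e a\rho^2(1-\cos N\varpi)$.

Let $\sigma_0=\e^N/2$ and $S_0=h_0(\sigma_0)/\sigma_0>1$. For $\sigma\geq\sigma_0/2$, let $h$ be $\min(S_0\sigma,h_0)$ with its corner smoothed concavely. For $\sigma\leq\sigma_0/2$, let $h=\sigma S(\log\sigma)$. Here $S$ rises from $1$ to $S_0$ over a long compact interval, and its first three derivatives are bounded by a small number $\e'$. Then (2) holds. So does (1), because $h$ and $\sigma h'$ are $O(\rho^2)$ uniformly.

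Let $D=\sigma\partial_\sigma=N^{-1}\rho\partial_\rho$. Away from the zone where $S$ varies,
\[
D(D-1)w=\sigma^2h''(1-\cos N\varpi)\leq0.
\]
In that zone $D(D-1)w$ equals $\mathfrak e:=\sigma(S'+S'')(1-\cos N\varpi)$. For $1\leq S\leq S_0$ the function $-1+S(1-\cos N\varpi)$ has only simple zeros in $\varpi$. So $\rho|\nabla w|\geq c(S_0)\sigma$ in the zone when $\e'$ is small, the gradient being Euclidean. Define $Y=-\mathfrak e\,\nabla w/|\nabla w|^2$ there, and $Y=0$ elsewhere. Then
\[
Yw=-\mathfrak e,\qquad|Y|/\rho+|\nabla Y|\leq C(S_0)\,\e'.
\]
Furthermore, uniformly in $\e$,
\[
\Lie_D(\Lie_D-1)\big(w_1|\dd y|^2\big)=\Big(\tfrac2N\big(\tfrac2N-1\big)+O(\rho^2)\Big)|\dd y|^2.
\]
Choosing first $\rho_1$ and then $\e'=\e'(\e)$ small, we get
\[
\Lie_D\Lie_D\,g^\sharp+\Lie_{Y-D}\,g^\sharp\leq-\tfrac1{2N}|\dd y|^2\qquad\text{for }\rho\leq\rho_1.
\]

The fields $D$ and $Y$ are invariant under rotation by $2\pi/N$, so they are globally defined over $V$. Let $c$ be as in (3). Move $c(t)$ by the flow of $D$ for time $s\varphi(t)$. To the resulting second variation of energy, add the vanishing first variation along $\varphi^2(Y-D)$. As $D$ and $Y$ are orthogonal to the base directions, the terms containing $\varphi\varphi'$ are $O(|\varphi\varphi'||\dot y|)$. Hence
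\[
\int\varphi^2|\dot y|^2\leq C\int\varphi'^2.
\]
Letting $\varphi\to1$, we find that $y$ is constant. The geodesic equation then gives $\nabla w(y)=0$.

But $w$ has no critical point with $0<\rho\leq\rho_1$. At such a point $\cos N\varpi=\pm1$, so $\partial_\sigma w$ equals $-1$ or $2h'-1\geq1$. This proves (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: shortcut}]
Over $V'$ replace $q^*$ by $\chi_\e q^*+(1-\chi_\e)a$, which makes the metric smooth. Using a fixed cut-off function on $V$, interpolate between this metric and $g^\sharp$, so that the result equals $g^\sharp$ over a fixed smaller tube. We obtain smooth metrics $g_\e$ on $\M$. They differ from $g^*$ only in the sets $V'\times\{\rho<\e\}$, and they converge to $g^*$ in $C^1$.

Let $c$ be a limit of stable geodesics $c_\e$ of $(\M,g_\e)$ as $\e\to0$. It is a complete geodesic of $g^*$. By Lemma~\ref{lem: limit} and ($\clubsuit$) it lies in $B$, so it runs along a leaf. This leaf cannot meet any $X_j$. Otherwise $c_\e$ would have an embedded subarc, close to a segment of $X_j$, on which its index form takes a negative value. Hence $c\subset\LL'$.

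So for small $\e$, every stable geodesic of $g_\e$ stays near $\LL''$ or near a single torsion leaf. In the first case it is a stable geodesic for $g^*$, and the same argument shows that it lies in $\LL''$. In the second case Lemma~\ref{lem: torsion} gives $y\equiv0$, and so it runs along the torsion leaf.

Fix such an $\e$. We perturb once more near each torsion leaf, so that on a fixed tubular neighbourhood $\mathcal O$ of the leaf the metric becomes
\[
w\,g_B+|\dd y|^2,\qquad w=1-{\rm Re}\,y^N-\e''|y|^2.
\]
The perturbation tends to zero in $C^\infty$ with $\e''>0$. By Lemma~\ref{lem: limit}, for small $\e''$ every stable geodesic lies in $\LL''$ or in one of the sets $\mathcal O$.

Let $c=(b,y)$ lie in $\mathcal O$, and be either free of conjugate points, or closed, contractible and stable. In the latter case it winds around the leaf a multiple of $m$ times. So in both cases the coordinate fields $e_1,e_2$ of the $y$-plane are well defined along $c$. The second variations of energy along $\varphi e_1$ and $\varphi e_2$ add up to
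\[
\int2\varphi'^2+\tfrac12\varphi^2\,\Delta w\,|\dot b|^2=2\int\varphi'^2-\e''\varphi^2|\dot b|^2.
\]
This must be non-negative. Letting $\varphi\to1$ gives $\dot b\equiv0$. Then $c$ is a straight line in the $y$-plane, and it leaves $\mathcal O$, a contradiction.

All the geodesics in the statement therefore lie in $\LL''$, where the curvature is negative. By Lemma~\ref{lem: towers}, a wasteful leaf of $\LL''$ is short and has infinite order.
\end{proof}

\section{Characterisation of hyperbolic and finite fundamental groups}

We now prove the theorem stated in \S\ref{sec: main}.

\begin{proof}[Proof of the Main Theorem, part {\rm(1)}]
Suppose $G$ is hyperbolic. It acts properly and cocompactly on $\widetilde B$, so $\widetilde B$ is Gromov hyperbolic. Choose $\ell$ by (T2), and take the metric of Theorem~\ref{thm: shortcut}. Property (b) is part of that theorem. A leaf which is not wasteful lifts to a quasi-geodesic in $\widetilde B$. A closed leaf of infinite order has no closed lift either. So neither carries a contractible closed geodesic, and (a) follows.

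Conversely, assume (a) and (b). Let $\Omega\subset\M$ be the union of the geodesics without conjugate points. It is compact, so the curvature has a negative upper bound on its $2\eta$-neighbourhood, for some small $\eta>0$. We claim that for some $R$:
\begin{equation*}
\begin{gathered}
\text{every loop in $\widetilde\M$ of length at least $R$ has a subarc of length at most $R/2$}\\
\text{that can be shortened by $1/R$ with its endpoints fixed.}
\end{gathered}\tag{$\diamondsuit$}
\end{equation*}
Repeated use of ($\diamondsuit$) fills a loop of length $L$ by at most $RL+1$ loops of length at most $R$. Then $G$ is hyperbolic by (T3).

Suppose ($\diamondsuit$) fails for $R=i$, as witnessed by unit-speed loops $c_i$, for all $i$. Modulo deck transformations, any pointed limit of the $c_i$ is a minimising line, and so projects into $\Omega$. Inscribe in $c_i$ a geodesic polygon whose sides are comparable to a small fixed length. Its exterior angles tend to zero uniformly. Rounding the corners gives smooth loops $\hat c_i$ whose geodesic curvature tends to zero uniformly, and whose projections approach $\Omega$.

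Pull the metric back, by the normal exponential map, to the $\eta$-disc bundle of $\hat c_i$. In negative curvature the $\eta$-tube about a geodesic is immersed and has strictly convex boundary. Its second fundamental form depends continuously on the $2$-jet of the core curve. So for large $i$ the disc bundle is a compact negatively curved manifold with strictly convex boundary.

A shortest loop freely homotopic to the zero section is then a closed geodesic in the interior. Its image in $\widetilde\M$ is a closed geodesic along which the curvature is negative, so it is stable. This contradicts (a).
\end{proof}

\begin{proof}[Proof of the Main Theorem, part {\rm(2)}]
If $G$ is finite, take $\ell\geq{\rm diam}\,\widetilde B+2$. Then every leaf is wasteful, and none has infinite order. So the metric of Theorem~\ref{thm: shortcut} has no geodesic without conjugate points, and it satisfies (a). If $G$ is infinite, then for any metric $\widetilde\M$ contains a minimising line, which has no conjugate points.
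\end{proof}

Property (a) makes the shrinking heuristic of \cite{li} precise.

\begin{corollary}
Let $\M$ be as in the Main Theorem, with $\pi_1(\M)$ hyperbolic. Then $\M$ has a metric in which, for every $\e>0$, each null-homotopic loop of length $L$ contracts through loops of length less than $L+\e$.
\end{corollary}

\begin{proof}
Take a metric with (a), and give the loop constant speed. In the $H^1$ free loop space, consider its component in the open set $\{\int_0^1|\dot c|^2<(L+\e)^2\}$. By the Palais--Smale condition the energy attains its infimum on this component. A minimiser is a constant loop or a stable contractible closed geodesic, and the latter is excluded.
\end{proof}

\section{Remarks}

Neither condition in part (1) can be dropped. Flat tori satisfy (a). By Theorem~\ref{thm: shortcut}, every $\M$ as in the Main Theorem has a metric satisfying (b), whatever its fundamental group.

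The stable geodesics supplied by Cartan's theorem survive in our metrics, as they must, and with them the obstruction to positive definiteness in \cite{li}. When $G$ is finite they lie in the sets $\mathcal O$. They escape the last step of the proof of Theorem~\ref{thm: shortcut} because the fields $e_1,e_2$ do not close up along them.

The assumption $n\geq5$ is used to separate the leaves, to embed the discs, and in (T1). Orientability for $n=5$ is needed only because the Appendix treats orientation-preserving Schottky groups. Part (2) also holds for $n=2,3$, since a closed manifold with finite fundamental group is then a spherical space form. We have no result for $n=4$.

\begin{q*}
Which finitely presented groups are fundamental groups of closed Riemannian manifolds satisfying {\rm(a)} alone? For hyperbolic groups, can one arrange in addition that each non-trivial free homotopy class contains exactly one stable closed geodesic, up to parametrisation?
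\end{q*}

\section*{Appendix. Schottky groups whose geodesics do not cross}

If two distinct geodesics of $\mathbb H^3$ meet, their four endpoints are distinct and lie on a circle. So the following proposition supplies the group $\Gamma$ used above.

\begin{proposition*}
For every $r\geq2$ there is a Schottky group of rank $r$ in $PSL_2(\mathbb C)$ whose limit set contains no four concyclic points.
\end{proposition*}

\begin{proof}
Choose points $p_a\in\mathbb C$, for $a=\pm1,\ldots,\pm r$, with no four on a circle or a line. Put
\[
\gamma_a(z)=p_a+\frac{t}{z-p_{-a}}.
\]
For $0<|t|<t_0$, with $t_0$ small, these maps pair the circles of radius $\sqrt{|t|}$ about the $p_a$. They therefore generate a Schottky group.

The limit points $\pi_t(\xi)$ are indexed bijectively by the set $\Xi$ of infinite reduced words. They are holomorphic in $t$, and $\pi_t(\xi)\to p_{\xi_1}$ as $t\to0$. Each $\gamma_a$ has derivative at most $Ct_0$ in modulus near the points $p_b$ with $b\neq-a$. Give two words the distance $(Ct_0)^j$, where $j$ is the length of their common prefix. Then $\pi_t$ is uniformly Lipschitz. For small $t_0$ the box dimension of $\Xi$ is less than $\frac14$.

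For a quadruple $\boldsymbol\xi$ of distinct words, let $F(t,\boldsymbol\xi)$ be the imaginary part of the cross-ratio of the four limit points. We check that $F(\cdot,\boldsymbol\xi)\not\equiv0$. Acting by the free group, we may assume that the first three words have distinct first letters. If the fourth has yet another first letter, the cross-ratio has a non-real limit as $t\to0$. Otherwise it tends to $0$, $1$ or $\infty$, values it never takes. It is then a non-constant holomorphic function, and so it is not always real.

As $F$ is real-analytic in $t$, at each of its zeros some partial derivative $\partial_t^\iota F$, of order $|\iota|\geq0$, vanishes and has non-zero $t$-gradient. By Cauchy's estimates, all these derivatives are locally Lipschitz in $(t,\boldsymbol\xi)$. So near that zero, the set $\{\partial_t^\iota F=0\}$ expresses one real coordinate of $t$ as a Lipschitz function of the other coordinate and of $\boldsymbol\xi$.

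The parameters $t$ for which $F(t,\cdot)$ has a zero are thus covered by countably many Lipschitz images of subsets of $\R\times\Xi^4$. They form a set of Hausdorff dimension less than $2$. Any other $t$ gives the required group.
\end{proof}

\end{document}
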